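\documentclass[11pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{asp}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{\bf Optimal Trade-offs between Sample Size and Computation\\ for Multi-Stage Stationary Treatment Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multi-stage stationary treatment policy (MSTP) applies one decision function to the current features at every stage. Existing inference for such policies is parametric and presumes that a nonconcave value estimate can be maximized globally. We determine how well the best MSTP can be learned from a micro-randomized trial with a given amount of computation, without Markov, concavity or parametric assumptions. With $T$ stages, $d$ features, smoothness $\beta$, $n$ subjects and running time $e^{O(k)}$, our estimator has regret
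\[
n^{-\beta/(2\beta+d)}+\big(nk^{T/2-1}\big)^{-\beta/(2\beta+Td/2)}+k^{-1/2-\beta/d}
\]
up to logarithmic factors. Confidence intervals for the optimal value and for the importance of a feature have the same length. All three terms are necessary: the first unconditionally, the second (up to $n^{o(1)}$) under the noisy XOR conjecture, and the third under Gap-ETH. Hence the minimax exponent does not depend on the horizon, yet the best polynomial-time rate is exactly $(\log n)^{-1/2-\beta/d}$, even for a two-stage Markov process with one feature. The third term disappears if the deployed policy may use its history. A semidefinite program then matches every MSTP in polynomial time at a rate of effective dimension $Td/2$, half that of regression on the history, and this exponent is optimal.
\end{abstract}

\section{Introduction}

Dynamic treatment regimes (DTRs) describe how care should respond to a patient's changing condition. In mobile health and in the management of chronic disease, the same measurements are taken at each decision time, and it is natural to ask for one rule that is used every time. \citet{gao} call such a rule a multi-stage stationary treatment policy (MSTP). They estimate a sparse logistic MSTP from a micro-randomized trial (MRT), without a Markov assumption, and derive confidence intervals for its coefficients. Stationarity carries a cost that this asymptotic theory does not show. Changing the rule at one feature value changes the decisions at all stages, so backward induction is unavailable and the value is not concave. Their theorem concerns an exact global optimizer, whereas their computation uses coordinate descent from several starting points. Whether any feasible algorithm finds the best MSTP, and how many subjects it needs, is left open.

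The statistical literature offers several routes to an optimal policy. Regression methods work backward through the stages \citep{murphy}, and have been adapted to rules with shared parameters \citep{chakraborty}. Policy search methods maximize a weighted estimate of the value \citep{zhao}. For one stage their regret is well understood \citep{athey}, and the nonparametric rates are those of classification \citep{audibert}. For several stages, \citet{laha} show that a large class of concave surrogate objectives is inconsistent. Recently, \citet{wolf} developed efficient inference for parametric stochastic policies in an MRT, again for the exact optimizer.

On the computational side, finding the best memoryless policy in a known, partially observed model is NP-hard \citep{littman,mundhenk}. Such results do not give a statistical rate. Smoothness of the environment might remove the difficulty, additional subjects might substitute for computation, and the investigator might accept a policy outside the class. To our knowledge, the attainable regret for MSTPs under a time constraint has not been determined.

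This paper determines it over H\"older classes, for every fixed horizon and for running times from polynomial to unlimited. Our contributions are as follows.
(1) We construct an MSTP whose regret is the sum of three terms: one set by the data, one by data and time together, and one by time alone. The same bound gives honest confidence intervals and extends to variable selection.
(2) We show that the time-only term can be avoided by deploying a history-dependent policy. The key observation is that a solution of the sum-of-squares relaxation of policy search is itself an executable policy, so it need not be rounded.
(3) We prove matching lower bounds for all three terms. One is unconditional and two rest on standard complexity conjectures. Table~\ref{tab:rates} shows the two ends of the trade-off.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
 & Any policy may be returned & An MSTP must be returned\\
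\midrule
Unlimited time & $n^{-\beta/(2\beta+d)}$ & $n^{-\beta/(2\beta+d)}$\\
Polynomial time & $n^{-\beta/(2\beta+Td/2)+o(1)}$ & $(\log n)^{-1/2-\beta/d}$\\
\bottomrule
\end{tabular}
\caption{Optimal regret relative to the best MSTP. Optimality in the second row is conditional on Assumptions~\ref{asp:xor} and~\ref{asp:eth}.}
\label{tab:rates}
\end{table}

The proofs borrow from the theory of constraint satisfaction. The threshold at half the tensor order is due to \citet{barak} in a learning context, and its subexponential version to \citet{rrs}. We use the Kikuchi matrices of \citet{wein} and the row pruning of \citet{gkm}. We need the resulting bound for non-uniform laws, at vanishing accuracy and for both parities of $T$, and we prove it in full. Learning with a relaxed solution follows \citet{hazan} and \citet{christiano}, and turning a learner into a test follows \citet{daniely}. Our search over a spectral net descends from the approximation schemes of \citet{frieze} and \citet{vega}; see also \citet{dorsi} for random instances and \citet{jain} for limits under Gap-ETH. Embedding $\ell_2$ into $\ell_1$ inside a hardness reduction is an idea of \citet{briet}.

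Section~\ref{sec:method} sets up the problem and describes the estimators. Section~\ref{sec:theory} states the upper and lower bounds, and Section~\ref{sec:discussion} discusses their scope. The proofs are in Appendix~\ref{sec:proofs}.

\section{Methodology}\label{sec:method}

Fix a horizon $T\ge2$. At stage $t$ we observe features $X_t\in[0,1]^d$, assign a treatment $A_t\in\{-1,1\}$ and record a reward $R_t$. The total reward $Y=\sum_tR_t$ is scaled to lie in $[0,1]$. Write $H_t$ for everything observed before $A_t$, and put $X=X_{1:T}$ and $A=A_{1:T}$. The data are $n$ independent trajectories.

A policy $\pi$ specifies probabilities $\pi_t(a\mid H_t)$, and its value $V(\pi)$ is the mean of $Y$ when it is followed. It is \emph{memoryless} if it depends only on $(t,X_t)$. An MSTP is a measurable function $f:[0,1]^d\to[-1,1]$, and it assigns $a$ with probability $\{1+af(X_t)\}/2$ at every stage. Our target is $V^*=\sup_fV(f)$, and the regret of $\pi$ is $V^*-V(\pi)$.

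\begin{asp}[Micro-randomization]\label{asp:mrt}
Consistency and sequential ignorability hold. The assignment probabilities $\mu_t(a\mid H_t)$ are known and are at least $p_0$, for some $p_0\in(0,1/2]$.
\end{asp}

Let $W=Y/\prod_t\mu_t(A_t\mid H_t)$. Then $0\le W\le p_0^{-T}$ and $V(\pi)=\E\{W\prod_t\pi_t(A_t\mid H_t)\}$. Define $g$ by
\[
\E\big[W\ind\{A=a\}\varphi(X)\big]=\int g(a,x)\varphi(x)\,dx\qquad\text{for all bounded }\varphi .
\]
Thus $g(a,x)$ is the density of the features under the treatment sequence $a$, times the conditional mean of $Y$.

\begin{asp}[Smoothness]\label{asp:smooth}
Let $\beta>0$, $L\ge2$ and $b=\lceil\beta\rceil$. For each $a$, the function $g(a,\cdot)$ exists, its derivatives of order less than $b$ are bounded by $L$, and those of order $b-1$ are H\"older continuous with exponent $\beta-b+1$ and constant $L$.
\end{asp}

Features and rewards may otherwise depend on the past in any way. A policy that does not read the rewards has a weight function $\rho^\pi(a,x)=\prod_t\pi_t(a_t\mid x_{1:t},a_{1:t-1})$, and
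\[
V(\pi)=\ip{g}{\rho^\pi},\qquad\text{where }\ip{h}{h'}=\sum_a\int h(a,x)h'(a,x)\,dx .
\]
We write $\|h\|_2^2=\ip hh$, $[N]=\{1,\dots,N\}$ and $\gamma=1/2+\beta/d$. Constants $C$ and $c$ depend only on $(\beta,d,T,L,p_0)$ and may change from line to line.

\subsection{Estimate a Policy by Convex Relaxation}

Let $J\ge2$ be a power of two. Divide $[0,1]^d$ into $N=J^d$ \emph{coarse} cubes of side $1/J$, and into $M=N^b$ \emph{fine} cubes of side $J^{-b}$. Let $c(x)$ and $j(x)$ index the coarse and the fine cube containing $x$. A \emph{grid function} is constant on fine cubes in each feature argument, and $Q$ denotes averaging over fine cubes.

Take an orthonormal basis $\phi_1,\dots,\phi_{l_0}$ of the polynomials of degree less than $b$ on the unit cube, and copy it to each coarse cube by a change of variable. The projection onto piecewise polynomials has kernel
$K(x,x')=N\ind\{c(x)=c(x')\}\sum_l\phi_l(x)\phi_l(x')$. We begin with the weighted projection estimator
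\begin{equation}\label{eq:ghat}
\hat g(a,x)=\frac1n\sum_{i=1}^nW_i\ind\{A_i=a\}\prod_{t=1}^T\{QK(X_{it},\cdot)\}(x_t).
\end{equation}
At the resolutions we use, $\hat g$ need not be close to $g$ in $L_2$. We rely only on its inner products with a convex set of policies, defined next.

Introduce a variable $z_{t,j}\in\{-1,1\}$ for the treatment at stage $t$ in fine cube $j$. A \emph{pseudo-expectation of level $r$} is a linear functional $\pE$ on polynomials in $z$ of degree at most $4Tr$, reduced by $z_{t,j}^2=1$, such that $\pE1=1$ and $\pE q^2\ge0$ whenever $\deg q\le2Tr$. Every true expectation is an example. Put
\begin{equation}\label{eq:policy}
\rho_t(a_{1:t},x_{1:t})=\pE\prod_{s\le t}\frac{1+a_sz_{s,j(x_s)}}2,\qquad
\pi_t(a_t\mid x_{1:t},a_{1:t-1})=\frac{\rho_t}{\rho_{t-1}},
\end{equation}
with $\rho_0=1$ and $0/0=1/2$. Lemma~\ref{lem:basic} shows that this is a policy with weight function $\rho_T$. A pseudo-expectation may correspond to no distribution over rules. It can still be followed, because each subject requires only $T$ decisions and these are consistent with one another.

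Let $\cR_r$ be the set of all such $\rho_T$, and let $\|h\|_{(r)}=\sup_{\rho\in\cR_r}|\ip h\rho|$. Our first estimator $\hat\pi$ is the policy whose weight function maximizes $\ip{\hat g}\rho$ over $\cR_r$. This is a semidefinite program.

\subsection{Estimate the Stationary Policy and Its Value}

To obtain an MSTP, we first replace $\hat g$ by a smooth function that gives nearly the same values. For each power of two $m\le J^b$, let $\mathsf P_m$ be the orthogonal projection onto the functions $Qp$, where $p$ is a piecewise polynomial of degree less than $b$ on cubes of side $1/m$. Its rank is at most $l_0m^d$. Write $\mathsf P_{m,t}$ when it acts on the argument $x_t$. For a large constant $C_0$, define
\begin{equation}\label{eq:denoise}
\begin{gathered}
\cK=\big\{\text{grid functions }h:\ \|h\|_2\le C_0,\ \|h-\mathsf P_{m,t}h\|_2\le C_0m^{-\beta}\text{ for all }m,t\big\},\\
\check g\in\arg\min_{h\in\cK}\|h-\hat g\|_{(r)},\qquad\check V(f)=\ip{\check g}{\rho^f}.
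\end{gathered}
\end{equation}

We then search over the few directions in which $\check V$ varies appreciably. Define operators on the grid functions $v$ on $[0,1]^d$ by
\[
(U_tv)(a,x_{-t})=\int\check g(a,x)v(x_t)\,dx_t,\qquad\Gamma=\sum_tU_t^*U_t .
\]
Let $v_1,v_2,\dots$ be orthonormal eigenfunctions of $\Gamma$, in decreasing order of eigenvalue. For an integer $k$ and $j\le\min(k,M)$, put $\theta_j(f)=k^{1/2+\gamma}j^{-\gamma}\int fv_j$. For each integer vector $w$ with
\begin{equation}\label{eq:ellipsoid}
\sum_j(j/k)^{2\gamma}w_j^2\le k,
\end{equation}
let $f_w$ minimize the Euclidean distance $|\theta(f)-w|$ over grid functions with values in $[-1,1]$. Our second estimator $\hat f$ is the $f_w$ with the largest $\check V(f_w)$.

\subsection{Implementation}

The integer $k\ge\log n$ is the computational budget, and $k=\lceil\log n\rceil$ corresponds to polynomial time. Define
\begin{equation}\label{eq:rates}
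r_1=n^{-\beta/(2\beta+d)},\qquad
r_2=\big(nk^{T/2-1}\big)^{-\beta/(2\beta+Td/2)},\qquad
r_3=k^{-1/2-\beta/d}.
\end{equation}
Algorithm~\ref{alg} collects the steps.

\begin{algorithm}[h]
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{$n$ trajectories and an integer $k\ge\log n$.}
\Output{A policy $\hat\pi$, an MSTP $\hat f$ and a value estimate $\check V$.}
Let $J$ be the least power of two that is at least $\max\{2,(r_1+r_2)^{-1/\beta}\}$\;
Set $r=\min\{\lfloor k/\log n\rfloor,N/2\}$ and compute $\hat g$ from \eqref{eq:ghat}\;
Maximize $\ip{\hat g}\rho$ over $\cR_r$ to within $1/n$, and form $\hat\pi$ by \eqref{eq:policy}\;
Solve \eqref{eq:denoise} to within $1/n$\;
For each $w$ in \eqref{eq:ellipsoid}, compute $f_w$, minimizing the distance to within $1$\;
Let $\hat f$ maximize $\check V(f_w)$\;
\caption{Learning an MSTP with computational budget $k$}\label{alg}
\end{algorithm}

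Running time counts bit operations. A returned policy is a program, and the time to run it on one history is included. We use the ellipsoid method, which optimizes a convex function to accuracy $\epsilon$ over a convex body with known inner and outer balls in time polynomial in the dimension, the oracle cost and the logarithms of $1/\epsilon$ and of the radii \citep{gls}. We suppress rounding errors, which can be made exponentially small at polynomial cost. The same applies to sampling from the piecewise polynomial laws in our lower bounds.

\section{Theoretical Results}\label{sec:theory}

The upper bounds are unconditional. For $\alpha\in(0,1)$ and a sufficiently large $C$, set
\[
\epsilon=C\Big\{(\log n)^{1+T/4}(r_1+r_2)+\sqrt{\log(1/\alpha)/n}\Big\},\qquad\epsilon'=\epsilon+Cr_3 .
\]

\begin{thm}\label{thm:upper}
Suppose Assumptions~\ref{asp:mrt} and~\ref{asp:smooth} hold, $n\ge C$ and $k\ge\log n$. Algorithm~\ref{alg} runs in time $e^{Ck}$, and with probability at least $1-\alpha$:
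\begin{enumerate}
\item[(a)] $V(\hat\pi)\ge V(\pi)-\epsilon$ for every memoryless $\pi$, and in particular $V^*-V(\hat\pi)\le\epsilon$;
\item[(b)] $\sup_f|\check V(f)-V(f)|\le\epsilon$, \ $|\check V(\hat f)-V^*|\le2\epsilon'$ \ and \ $V^*-V(\hat f)\le3\epsilon'$.
\end{enumerate}
With unlimited time, an MSTP and an estimate of $V^*$ with errors at most $C\{r_1+\sqrt{\log(1/\alpha)/n}\}$ can be obtained with the same probability.
\end{thm}

Let $V^*_{-j}$ be the supremum of $V(f)$ over MSTPs that ignore feature $j$. The difference $V^*-V^*_{-j}$ measures the importance of that feature for treatment.

\begin{cor}\label{cor:inference}
Under the conditions of Theorem~\ref{thm:upper}, the following hold.
\begin{enumerate}
\item[(a)] With probability at least $1-\alpha$, the interval $\check V(\hat f)\pm2\epsilon'$ covers $V^*$, and the set $\{f:\check V(f)\ge\check V(\hat f)-2\epsilon\}$ contains every optimal MSTP and no MSTP with regret above $5\epsilon'$.
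\item[(b)] An interval of half-width $4\epsilon'$ for $V^*-V^*_{-j}$, with coverage at least $1-2\alpha$, can be computed in time $e^{Ck}$.
\item[(c)] Suppose there are $\bar d\ge2$ features, and Assumption~\ref{asp:smooth} holds only for an unknown subset $S_0$ of $d$ of them. In time $(\bar de^k)^C$ one can find an MSTP on $d$ selected features whose regret, relative to the best MSTP on $S_0$, is at most $C\epsilon'+C\sqrt{\log\bar d/n}$ with probability at least $1-2\alpha$. The same holds with $\epsilon$ in place of $\epsilon'$ if the policy may use its history.
\end{enumerate}
\end{cor}

Two of the lower bounds require hardness assumptions.

\begin{asp}[Noisy XOR]\label{asp:xor}
Let $T\ge3$. One observes $m$ independent pairs, each consisting of a uniform $T$-subset $I\subset[N]$ and a label in $\{-1,1\}$. Under the null the label is a fair sign. Under the alternative it has mean $\delta\prod_{c\in I}\sigma_c$, for a hidden uniform $\sigma\in\{-1,1\}^N$. Let $m=\lceil N^\nu\rceil$ and $\delta=N^{-\vartheta}$, where
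\[
\vartheta>0,\qquad0\le\chi<1,\qquad0<\nu<2\vartheta+T/2-\chi(T/2-1).
\]
For any such constants, no randomized test with running time $N^{O(1)}\exp(N^\chi)$ has error probabilities summing to at most $1/3$ for all large $N$.
\end{asp}

\begin{asp}[Gap-ETH]\label{asp:eth}
There are $\Delta_0$ and $\eta_0>0$ for which the following is impossible for all large $m$: a randomized algorithm takes any graph with $m$ edges and maximum degree at most $\Delta_0$, runs in time $2^{\eta_0m}$, and estimates its maximum cut to within $\eta_0m$ with probability $2/3$.
\end{asp}

For $\chi=0$, Assumption~\ref{asp:xor} is the usual conjecture that efficient detection needs $m\delta^2\gtrsim N^{T/2}$. It is formulated for $m\le N^T$ by \citet{bresler}, who relate it to tensor PCA. For $\chi>0$ it asserts that the exponent in the trade-off of \citet{rrs} and \citet{wein} cannot be improved; see \citet{kmow} for sum-of-squares evidence. Assumption~\ref{asp:eth} follows from the randomized gap exponential time hypothesis \citep{dinur,manurangsi} by the linear-size reductions of \citet{py}.

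We consider three tasks: (P) return any policy; (S) return an MSTP; (V) estimate $V^*$, or estimate $V^*-V^*_{-j}$. The loss is regret in (P) and (S), and absolute error in (V). The \emph{accuracy} $e_n$ of a procedure is the infimum of those $e$ for which its loss is at most $e$ with probability at least $0.9$, under every law satisfying Assumptions~\ref{asp:mrt} and~\ref{asp:smooth}. An honest interval yields an estimate, so a lower bound for (V) also limits its length.

\begin{thm}\label{thm:lower}
Let $k=\lceil\log n\rceil$, or let $k=\lceil n^\kappa\rceil$ for a fixed $\kappa>0$.
\begin{enumerate}
\item[(a)] For each task, every procedure has $e_n\ge cr_1$, whatever its running time.
\item[(b)] Under Assumption~\ref{asp:xor}, for each task and each $\eta>0$, every procedure with running time $e^{O(k)}$ has $e_n\ge n^{-\eta}r_2$ for infinitely many $n$. For $T=2$ no assumption is needed.
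\item[(c)] Under Assumption~\ref{asp:eth}, every procedure for (S) or (V) with running time $e^{O(k)}$ has $\limsup_ne_n/r_3>0$. This holds even if the environment is known to be Markov. Without that restriction, it also holds for procedures that return any memoryless policy.
\end{enumerate}
\end{thm}

Together, the theorems give Table~\ref{tab:rates} and the whole trade-off between its rows. With time $\exp\{O(n^\kappa)\}$, the optimal accuracy for (S) and (V) is $n^{-\varrho+o(1)}$, where
\begin{equation}\label{eq:exponent}
\varrho=\min\left\{\frac{\beta}{2\beta+d},\ \ \frac{\beta\{2+\kappa(T-2)\}}{4\beta+Td},\ \ \frac{\kappa(2\beta+d)}{2d}\right\}.
\end{equation}
For (P) the last entry is dropped. The horizon enters \eqref{eq:exponent} only through the term in which data and computation are exchanged.

For example, take one feature, $\beta=1$ and $T=6$. The minimax rate is $n^{-1/3}$. Estimating $g$ itself gives $n^{-1/8}$. In polynomial time, $\hat\pi$ attains $n^{-1/5}$ up to logarithms, while the best rate for an MSTP is $(\log n)^{-3/2}$. The exponent \eqref{eq:exponent} equals $3\kappa/2$ for $\kappa\le2/11$, equals $(1+2\kappa)/5$ for $2/11\le\kappa\le1/3$, and equals $1/3$ thereafter.

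\section{Discussion}\label{sec:discussion}

We have characterized the regret attainable for the best MSTP as a function of sample size and running time. Statistically, the exponent is that of a single stage. Computationally, insisting on a stationary rule reduces a polynomial rate to a logarithmic one. Under Assumption~\ref{asp:eth}, therefore, no polynomial-time method that returns an MSTP has a polynomial rate uniformly over a smoothness class. This covers convex surrogates, gradient methods with polynomially many restarts, and logistic policies on a growing basis. An investigator who can deploy a policy with memory loses much less.

These are worst-case statements. They are compatible with asymptotic normality in a fixed parametric model, as studied by \citet{gao}, and with local search succeeding in a particular trial. Our algorithms establish what is attainable and are not tuned for practice: the constants grow at least exponentially with $T$, the polynomial degrees are large, and $\beta$ and $L$ are taken as known. We report no numerical study. Adaptation to unknown smoothness, the exact logarithmic factors attached to $r_2$, and horizons that grow with $n$ remain open.

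\appendix
\section{Theoretical Proofs}\label{sec:proofs}

We use three facts about a pseudo-expectation of level $r$. First, the Cauchy--Schwarz inequality holds for polynomials of degree at most $2Tr$. Second, every monomial of degree at most $4Tr$ is a product of two monomials of degree at most $2Tr$, so its pseudo-expectation lies in $[-1,1]$. Third, let $\Phi$ and $\Phi'$ be vectors of $D$ monomials of degree at most $2Tr$, and let $B$ be a $D\times D$ matrix. Then
\begin{equation}\label{eq:spectral}
D^{-1}\big|\pE\,\Phi^\top B\Phi'\big|\le\min\big\{\|B\|,\ D^{-1}\|B\|_{\ell_1}\big\},
\end{equation}
where $\|B\|$ is the operator norm and $\|B\|_{\ell_1}$ is the sum of the absolute entries. The first bound holds because $\|B\|(|\Phi|^2+|\Phi'|^2)\pm2\Phi^\top B\Phi'$ is a sum of squares, and the other follows from the second fact.

\subsection{Relaxed Policies and Approximation Error}

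Let $\bar g=Q^{\otimes T}g$.

\begin{lem}\label{lem:basic}
(i) Formula \eqref{eq:policy} defines a policy with weight function $\rho_T$.
(ii) For every memoryless $\pi$ there is $\bar\rho\in\cR_r$ with $\ip h{\rho^\pi}=\ip h{\bar\rho}$ for all grid functions $h$.
(iii) We have $\|\bar g-g\|_\infty+\|\E\hat g-g\|_\infty\le CJ^{-\beta}$, and $\bar g\in\cK$ if $C_0$ is large enough.
\end{lem}

\begin{proof}
(i) The product in \eqref{eq:policy} takes values in $\{0,1\}$, so it equals its square and $\rho_t\ge0$. Linearity gives $\sum_{a_t}\rho_t=\rho_{t-1}$. Hence the ratios are probabilities, and their product is $\rho_T$.

(ii) Take the $z_{t,j}$ independent, with $\Prob(z_{t,j}=1)$ equal to the average of $\pi_t(1\mid\cdot)$ over fine cube $j$. The resulting weight function is $Q^{\otimes T}\rho^\pi$.

(iii) The function $g$ is H\"older with exponent $\min(\beta,1)$, and $b\min(\beta,1)\ge\beta$. This bounds $\bar g-g$. On each product of coarse cubes, $g$ is within $CJ^{-\beta}$ of a Taylor polynomial of degree less than $b$. The projection with kernel $K$ in each argument reproduces that polynomial, and $\int|K(x,x')|\,dx'\le C$. This bounds $\E\hat g-\bar g$.

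The same argument, applied to $x_t$ alone, approximates $g$ within $Cm^{-\beta}$ by a function that is piecewise polynomial in $x_t$ on cubes of side $1/m$. Applying the contraction $Q^{\otimes T}$ gives $\|\bar g-\mathsf P_{m,t}\bar g\|_2\le Cm^{-\beta}$.
\end{proof}

Every weight function is nonnegative and sums to one over $a$. Thus $|\ip h\rho|\le\|h\|_\infty$, which we use without comment.

\subsection{Uniform Concentration over Relaxed Policies}

Put $\Theta=N(N/r)^{T/2-1}$.

\begin{lem}\label{lem:kikuchi}
Let $1\le r\le N/2$ and $N\le n$. Let $e_1,\dots,e_n$ be i.i.d.\ in $[N]^T\cup\{\emptyset\}$, with probability at most $C_1N^{-T}$ at each point of $[N]^T$. Let $\xi_1,\dots,\xi_n$ be independent fair signs. For sign variables $y_{t,c}$, write $y^e=\prod_ty_{t,e(t)}$ and $y^\emptyset=0$. Then
\[
Z=\sup_{\pE}\Big|\sum_i\xi_i\,\pE y^{e_i}\Big|\qquad\text{satisfies}\qquad\E Z\le C\big(n\Theta\log^3n\big)^{1/2},
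\]
where the supremum is over pseudo-expectations of level $r$, and $C$ depends only on $T$ and $C_1$.
\end{lem}

\begin{proof}
Since $Z\le n$, we may assume $n>\Theta$. Indices with $e_i=\emptyset$ are omitted from all sums. Let $m=\lfloor T/2\rfloor$ and $N_0=N^{T-2m}$. Write $e_i=(I_i,c_i)$ with $I_i\in[N]^{2m}$ and $c_i\in[N_0]$, so that $c_i=1$ when $T$ is even.

\emph{Step 1: squaring and decoupling.}
Let $q_c=\sum_{i:c_i=c}\xi_iy^{I_i}$. By Cauchy--Schwarz, $Z^2\le N_0\sup\sum_c\pE q_c^2$. The diagonal terms of $\sum_cq_c^2$ contribute at most $n$. Let $q_c'$ be formed from an independent copy of the sample. We claim that
\begin{equation}\label{eq:decouple}
\E Z^2\le N_0(n+4\E Z'),\qquad Z'=\sup_{\pE}\Big|\sum_c\pE\,q_cq_c'\Big| .
\end{equation}
Indeed, the off-diagonal sum is four times the average, over a uniform subset $\mathcal I\subset[n]$, of its part with $i\in\mathcal I$ and $i'\notin\mathcal I$. For fixed $\mathcal I$, this part keeps its law when the indices $i'$ refer to the copy. The remaining terms of $\sum_cq_cq_c'$ have conditional mean zero. Two applications of Jensen's inequality give \eqref{eq:decouple}.

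\emph{Step 2: a matrix representation.}
A row index is a tuple $S=(S_1,\dots,S_{2m})$ of subsets of $[N]$, with $|S_t|=r$ for $t\le m$ and $|S_t|=r-1$ for $t>m$. Column indices have the two sizes exchanged. There are $D_0=\binom Nr^m\binom N{r-1}^m$ of each. For $I\in[N]^{2m}$, let $P_I(S,S')=1$ if $S'_t$ is the symmetric difference of $S_t$ and $\{I_t\}$ for all $t$, and let it be $0$ otherwise. Each row and each column of $P_I$ has at most one nonzero entry. Put
\[
\delta=(r/N)^m\{1-(r-1)/N\}^m\asymp(r/N)^m .
\]
The matrix $P_I$ has $\delta D_0$ nonzero entries. Any fixed row or column is nonzero for a fraction $\delta$ of the tuples $I$.

Let $\Psi$ and $\Psi'$ list the monomials $\prod_t\prod_{c\in S_t}y_{t,c}$ over the row and the column indices. They have degree at most $Tr$, and $\Psi^\top P_I\Psi'=\delta D_0y^I$. Therefore
\begin{equation}\label{eq:rep}
\sum_cq_cq_c'=(\delta D_0)^{-2}(\Psi\otimes\Psi)^\top B(\Psi'\otimes\Psi'),\qquad
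B=\sum_{i,i':\,c_i=c'_{i'}}\xi_i\xi'_{i'}\,P_{I_i}\otimes P_{I'_{i'}} .
\end{equation}

\emph{Step 3: splitting $B$ into sparse pieces.}
Let $\sigma^2=n\delta/N_0$, $G=\lceil\sigma^2\rceil$ and $s=\lceil\sigma^{-4}\rceil$. Split $[n]$ into $G$ groups of size at most $2n/G$. Split $[N_0]$ into $\Lambda=\lceil N_0/s\rceil$ blocks of size at most $s$. Let $B_{\ell uv}$ be the part of $B$ with $c_i$ in block $\ell$, $i$ in group $u$ and $i'$ in group $v$. The \emph{degree} of a row or column of $B_{\ell uv}$ is the number of pairs $(i,i')$ that contribute to it. Degrees do not depend on the signs.

Fix a row $(S,\tilde S)$. Let $\nu_c$ count the $i$ in group $u$ with $c_i=c$ for which row $S$ of $P_{I_i}$ is nonzero. Define $\nu'_c$ likewise from the copy, group $v$ and $\tilde S$. The degree of the row is $\sum_{c\in\ell}\nu_c\nu'_c$. For any fixed set $\mathcal C\subset[N_0]$, the sums of $\nu_c$ and of $\nu_c'$ over $\mathcal C$ are binomial with mean at most $|\mathcal C|\lambda_0$, where $\lambda_0=2C_1\min(1,\sigma^2)$. Note that $s\lambda_0^2\le C$.

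By Chernoff's bound, the following all hold outside an event of probability $n^{-T-5}$:
\begin{itemize}
\item $\max_c\nu'_c\le C\log n$;
\item the set $\mathcal C=\{c\in\ell:\nu_c'>0\}$ has at most $C(s\lambda_0+\log n)$ elements;
\item $\sum_{c\in\mathcal C}\nu_c\le C\log n$, as we see by conditioning on the copy.
\end{itemize}
The degree is then at most $\tau=C\log^2n$, and it never exceeds $n^2$. The same holds for columns.

Obtain $\bar B_{\ell uv}$ by setting to zero the rows and columns of degree above $\tau$. Its absolute row and column sums are at most $\tau$, so $\|\bar B_{\ell uv}\|\le\tau$. There are at most $n^3$ pieces. Thus $\bar B=\sum\bar B_{\ell uv}$ satisfies $D_0^{-2}\E\|B-\bar B\|_{\ell_1}\le2n^{-T}$. Since $\delta^{-2}\le Cn^T$, \eqref{eq:spectral} and \eqref{eq:rep} give
\begin{equation}\label{eq:pruned}
\E Z'\le\delta^{-2}\E\|\bar B\|+C .
\end{equation}

\emph{Step 4: comparison with a scalar chaos.}
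Take new independent signs $\eta_{\ell u}$ and $\eta'_{\ell v}$. Multiply $\xi_i$ by $\eta_{\ell u}$ when $i$ is in group $u$ and $c_i$ is in block $\ell$, and treat the copy similarly. This preserves the joint law. Hence $\bar B$ has the law of $B^\circ=\sum\eta_{\ell u}\eta'_{\ell v}\bar B_{\ell uv}$.

Expand $\tr(B^\circ B^{\circ\top})^p$ and average over the new signs. Each product of signs has mean $0$ or $1$, and each trace is at most $D_0^2\tau^{2p}$ in absolute value. So
\[
\E\|B^\circ\|^{2p}\le D_0^2\,\tau^{2p}\;\E\Big(\sum_{\ell,u,v}\eta_{\ell u}\eta'_{\ell v}\Big)^{2p}.
\]
The last moment can only increase if the signs are replaced by standard Gaussians. The sum then has the law of $G\sum_{\ell\le\Lambda}\zeta_\ell\zeta'_\ell$, with independent standard Gaussian factors. Conditioning on $\zeta'$ shows that its $L_{2p}$ norm is at most $CG\sqrt{p(\Lambda+p)}$. Take $p=\lceil2\log D_0\rceil\le Cr\log n$. Then
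\begin{equation}\label{eq:norm}
\E\|\bar B\|\le CG\sqrt{r(\Lambda+r)}\,\log^3n .
\end{equation}

\emph{Step 5: conclusion.}
If $T$ is even, then $N_0=\Lambda=1$ and $\Theta\asymp r/\delta$. Since $n>\Theta$, we have $\sigma^2\ge c$ and $G\le Cn\delta$. Thus $\delta^{-2}G\sqrt{r(\Lambda+r)}\le Cnr/\delta\le Cn\Theta$.

If $T$ is odd, then $N_0=N$ and $\Theta\asymp\sqrt{Nr}/\delta$. Now $n>\Theta$ gives $N\sigma^4\ge cr$. When $\sigma\ge1$ we have $G\le2\sigma^2$ and $\Lambda+r\le2N$. When $\sigma<1$ we have $G=1$ and $\Lambda+r\le CN\sigma^4$. In both cases $G^2(\Lambda+r)\le CN\sigma^4$, and so
\[
N\delta^{-2}G\sqrt{r(\Lambda+r)}\le CN\delta^{-2}\sigma^2\sqrt{Nr}\le Cn\Theta .
\]
Finally $N_0\le\Theta$. Combining \eqref{eq:decouple}, \eqref{eq:pruned} and \eqref{eq:norm} gives $\E Z^2\le Cn\Theta\log^3n$.
\end{proof}

\begin{lem}\label{lem:deviation}
Let $1\le r\le N/2$ and $N\le n$. With probability at least $1-\alpha$,
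\[
\Delta:=\|\hat g-\bar g\|_{(r)}\le C\Big\{J^{-\beta}+\sqrt{\Theta\log^3n/n}+\sqrt{\log(1/\alpha)/n}\Big\}.
\]
If the supremum defining $\Delta$ is taken over memoryless policies only, then $\Theta\log^3n$ may be replaced by $N$.
\end{lem}

\begin{proof}
One trajectory contributes at most $C/n$ in absolute value to $\ip{\hat g}\rho$. By the bounded differences inequality and Lemma~\ref{lem:basic}(iii), it suffices to bound $\E\|\hat g-\E\hat g\|_{(r)}$. For $\rho$ generated by $\pE$,
\[
\ip{\hat g}\rho=\sum_{a,\,l_{1:T}}\frac1n\sum_iw_i^{a,l}\;\pE\prod_tF_{t,a_t,l_t,c(X_{it})},
\]
where
\[
w_i^{a,l}=W_i\ind\{A_i=a\}\prod_t\phi_{l_t}(X_{it}),\qquad
F_{t,a,l,c}=N\int_{\text{cube }c}\phi_l(x)\frac{1+az_{t,j(x)}}2\,dx .
\]
The outer sum has a bounded number of terms, so fix $(a,l_{1:T})$ and drop it from the notation. By symmetrization, we must bound $n^{-1}\E\sup|\sum_i\xi_iw_i\,\pE\prod_tF_{t,c(X_{it})}|$.

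Each $F_{t,c}$ is affine in $z_{t,\cdot}$, and its coefficients have absolute sum at most $N\int_{\text{cube }c}|\phi_l|\le1$. It is therefore the mean of a random element $y_{t,c}$ of $\{\pm1\}\cup\{\pm z_{t,j}\}_j$. Draw these independently over $(t,c)$. For each draw, $\pE$ induces a pseudo-expectation of level $r$ in the variables $y$. Thus the supremum only increases if we replace $F$ by $y$ and allow every pseudo-expectation in $y$.

Next, $|w_i|\le C_2$ for a constant $C_2$. Given the data, let $e_i=(c(X_{it}))_{t\le T}$ with probability $|w_i|/C_2$, and let $e_i=\emptyset$ otherwise. The sign of $w_i$ is absorbed by $\xi_i$. By Jensen's inequality, the quantity to be bounded is at most $C_2\E Z/n$, with $Z$ as in Lemma~\ref{lem:kikuchi}. The probability that $e_i$ equals a given tuple is at most a constant times the integral of $g(a,\cdot)$ over the corresponding product of cubes, hence at most $CN^{-T}$. Lemma~\ref{lem:kikuchi} proves the first claim.

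For memoryless policies, $\pE$ is a true expectation. The supremum is then at most a maximum over the $2^{TN}$ sign vectors $y$, and the sub-Gaussian maximal inequality gives $\E Z\le C\sqrt{nN}$.
\end{proof}

\subsection{Global Optimization over Stationary Policies}

\begin{lem}\label{lem:net}
For any $\check g\in\cK$, we have $\sup_f\check V(f)-\check V(\hat f)\le Ck^{-\gamma}$. At most $e^{Ck}$ integer vectors satisfy \eqref{eq:ellipsoid}.
\end{lem}

\begin{proof}
Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Gamma$. Their sum is at most $TC_0^2$. By Ky Fan's principle,
\[
\sum_{j>l_0m^d}\lambda_j\le\tr\{(I-\mathsf P_m)\Gamma\}=\sum_t\|\check g-\mathsf P_{m,t}\check g\|_2^2\le Cm^{-2\beta}.
\]
For $2l_0\le j\le M$, take the largest power of two $m$ with $l_0m^d\le j/2$. The left side is then at least $j\lambda_j/2$. Hence $\lambda_j\le Cj^{-1-2\beta/d}=Cj^{-2\gamma}$, and the trace bound extends this to all $j$.

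Since $\check g$ is a grid function, the supremum of $\check V$ is attained at a grid function $f^\circ$. For two grid MSTPs $f$ and $f'$, replace one by the other a stage at a time. With $v=f-f'$, which has $\|v\|_2\le2$, we obtain
\[
|\check V(f)-\check V(f')|^2\le C\sum_t\|U_tv\|_2^2=C\sum_j\lambda_j\Big(\int vv_j\Big)^2\le Ck^{-1-2\gamma}|\theta(v)|^2+Ck^{-2\gamma}.
\]
By Bessel's inequality, the real vector $\theta(f^\circ)$ satisfies \eqref{eq:ellipsoid}. Round its coordinates toward zero to obtain $w$. Then $w$ satisfies \eqref{eq:ellipsoid} and $|w-\theta(f^\circ)|\le\sqrt k$. It follows that $|\theta(f_w)-\theta(f^\circ)|\le2\sqrt k+1$, which proves the first claim.

For $0<u\le1$ we have $\sum_{w\in\mathbb Z}e^{-uw^2}\le3u^{-1/2}$. The number of integer solutions of \eqref{eq:ellipsoid} is therefore at most
\[
e^k\prod_{j\le k}\sum_{w\in\mathbb Z}e^{-(j/k)^{2\gamma}w^2}\le(3e)^k(k^k/k!)^\gamma\le(3e^{1+\gamma})^k. \qedhere
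\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper} and Corollary~\ref{cor:inference}}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Write $\bar r=r_1+r_2$. The choice of $J$ gives $J^{-\beta}\le\bar r$ and $N\le C\bar r^{-d/\beta}$, so $N\le n$ when $n\ge C$. From $\bar r\ge r_1$ and $\bar r\ge r_2$ we get, respectively,
\[
N/n\le C\bar r^2,\qquad N^{T/2}k^{1-T/2}/n\le C\bar r^2 .
\]
Hence $\Theta/n\le C\bar r^2(\log n)^{T/2-1}$. By Lemma~\ref{lem:deviation}, with probability at least $1-\alpha$, the quantity $\Delta+J^{-\beta}+1/n$ is at most a small multiple of $\epsilon$. We work on this event.

Every $\rho\in\cR_r$ is a grid function, so its policy has value $\ip{\bar g}\rho$. For memoryless $\pi$, Lemma~\ref{lem:basic} provides $\bar\rho\in\cR_r$ with $|V(\pi)-\ip{\bar g}{\bar\rho}|\le CJ^{-\beta}$. Therefore $V(\hat\pi)\ge V(\pi)-2\Delta-CJ^{-\beta}-1/n$, which is (a).

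Since $\bar g\in\cK$, we have $\|\check g-\bar g\|_{(r)}\le2\Delta+1/n$. Lemma~\ref{lem:basic} then gives $\sup_f|\check V(f)-V(f)|\le\epsilon$. The rest of (b) follows from Lemma~\ref{lem:net}.

For the running time, note that $M\le n^C$, so the semidefinite programs have size $n^{Cr}\le e^{Ck}$. Their feasible set is bounded. It contains a ball of radius $e^{-Ck}$ around the uniform distribution, whose moment matrix is the identity. The set $\cK$ has dimension at most $n^C$ and contains a ball of radius $n^{-C}$. The objective in \eqref{eq:denoise} and its subgradients are computed by semidefinite programming. Thus the ellipsoid method returns feasible, $1/n$-optimal points in time $e^{Ck}$. The solutions of \eqref{eq:ellipsoid} can be listed coordinate by coordinate, since a feasible prefix extends by zeros. Each requires one convex quadratic program.

With unlimited time, take $J\asymp n^{1/(2\beta+d)}$ and maximize $\ip{\hat g}{\rho^f}$ over $f$. The last claim of Lemma~\ref{lem:deviation} bounds $\sup_f|\ip{\hat g}{\rho^f}-V(f)|$ as required.
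\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:inference}]
(a) An optimal $f^*$ has $\check V(f^*)\ge V(\hat f)-\epsilon\ge\check V(\hat f)-2\epsilon$. Any member $f$ of the set has $V(f)\ge\check V(\hat f)-3\epsilon\ge V^*-5\epsilon'$.

(b) Replace feature $j$ at every stage by fresh uniform noise, leaving $W$ unchanged. This integrates $g$ over those coordinates. It preserves Assumption~\ref{asp:smooth} and changes the optimal value to $V^*_{-j}$. Apply the theorem to both data sets.

(c) Run Algorithm~\ref{alg} on half of the subjects, once for each of the at most $\bar d^{\,d}$ subsets. Its running time does not depend on the smoothness assumption. Choose among the resulting policies by inverse probability weighting on the other half. Theorem~\ref{thm:upper} applies to $S_0$, and Hoeffding's inequality with a union bound controls the selection error.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

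Here $J$ is any positive integer and $N=J^d$. Let $\psi_0(u)=(2u-1)\{u(1-u)\}^{b+1}$, and let $\psi$ be the function $\prod_{l\le d}\psi_0(x_l)$ copied to each coarse cube. Then $|\psi|\le1$, and $\varsigma=\int|\psi|>0$ does not depend on $J$. Within each cube, $\psi$ integrates to zero along every coordinate.

For $s\le T$ and an array $\omega$ with entries in $[-1,1]$, define
\[
h_\omega(x_{1:s})=\lambda\,\omega_{c(x_1),\dots,c(x_s)}\prod_{t\le s}\psi(x_t),\qquad\lambda\le c_0J^{-\beta}.
\]
This function has $b$ continuous derivatives, and those of order $j$ are at most $C\lambda J^j$. For a small constant $c_0$, it therefore satisfies the bounds in Assumption~\ref{asp:smooth} with constant $1/2$.

In the \emph{parity environment} $\mathcal E_\omega$, the features are i.i.d.\ uniform and the treatments are fair signs. The only reward is $Y=R_T\in\{0,1\}$, with
\[
\E(2Y-1\mid X,A)=h_\omega(X_{1:s})\prod_{t\le s}A_t .
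\]
It satisfies Assumptions~\ref{asp:mrt} and~\ref{asp:smooth}. In $\mathcal E_0$ every policy has value $1/2$. In every $\mathcal E_\omega$ we have $V^*_{-j}=1/2$, because $\psi$ integrates to zero along coordinate $j$.

\begin{lem}\label{lem:test}
Consider a family of parity environments in which $V^*\ge1/2+c_1\lambda$. A procedure for any of the three tasks with $e_n<c_1\lambda/4$ yields a test of $\mathcal E_0$ against this family whose error probabilities sum to at most $1/3$. The test uses $n+C\lambda^{-2}$ trajectories and runs the returned program at most $C\lambda^{-2}$ times.
\end{lem}

\begin{proof}
For (V), compare the estimate with the midpoint between the two cases. For (P) and (S), run the returned policy along each additional trajectory. The variable $2^TY\ind\{\text{its draws equal }A\}$ is bounded and is unbiased for its value. The average over $C\lambda^{-2}$ trajectories is within $c_1\lambda/5$ of that value with probability $0.99$. Reject when the average exceeds $1/2+c_1\lambda/2$.
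\end{proof}

\begin{proof}[Proof of part (a)]
Take $s=2$, $\lambda=c_0J^{-\beta}$ and $\omega_{c,c'}=\sigma_c\sigma_{c'}$, with $\sigma$ uniform on $\{-1,1\}^N$. The MSTP $f(x)=\sigma_{c(x)}\operatorname{sign}\psi(x)$ has value $1/2+\lambda\varsigma^2/2$. Let $n'=n+C\lambda^{-2}$, and let $\sigma'$ be an independent copy of $\sigma$. The chi-squared divergence of the mixture from $\mathcal E_0$, for $n'$ trajectories, is
\[
\E\Big\{1+\lambda^2\Big(\int\psi^2\Big)^2\Big(\frac{\sigma^\top\sigma'}N\Big)^2\Big\}^{n'}-1
\le\E\exp\Big\{\frac{n'\lambda^2}N\cdot\frac{(\sigma^\top\sigma')^2}N\Big\}-1
\le\Big(1-\frac{2n'\lambda^2}N\Big)^{-1/2}-1 .
\]
The last step uses the sub-Gaussianity of $\sigma^\top\sigma'/\sqrt N$. With $J=\lceil Cn^{1/(2\beta+d)}\rceil$ we have $n'\lambda^2/N\le1/8$. The total variation distance is then below $1/4$, so the test in Lemma~\ref{lem:test} cannot exist. Hence $e_n\ge c\lambda\ge cr_1$.
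\end{proof}

\begin{proof}[Proof of part (b)]
Put $\kappa=0$ when $k=\lceil\log n\rceil$. If $T=2$ or $\kappa\ge d/(2\beta+d)$, then $r_2\le r_1$ and part (a) applies. Otherwise set
\[
\vartheta=\frac\beta d,\qquad\varrho_2=\frac{\beta\{1+\kappa(T/2-1)\}}{2\beta+Td/2},\qquad\nu_*=\frac\vartheta{\varrho_2},\qquad\chi=\kappa\nu_* .
\]
Direct calculation gives $\chi<1$ and $\nu_*=2\vartheta+T/2-\chi(T/2-1)>2\vartheta$. If the claim fails, then $e_n\le n^{-\varrho_2-\eta}$ for all large $n$.

Consider an XOR instance with $N'$ variables and bias $(N')^{-\vartheta}$. Let $J=\lceil(N')^{1/d}\rceil$, $c_0'=2^{-\beta}c_0$ and $\lambda=c_0'(N')^{-\vartheta}$, so that $\lambda\le c_0J^{-\beta}$. Call a tuple of $T$ cubes \emph{active} if its entries are distinct and lie in $[N']$. A uniform tuple is active with probability bounded away from zero. Take $s=T$, and let $\omega=\prod_t\sigma_{c_t}$ on active tuples and $\omega=0$ elsewhere. The MSTP $\sigma_{c(x)}\operatorname{sign}\psi(x)$, extended by zero to the unused cubes, has value at least $1/2+c_1\lambda$.

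A trajectory is generated as follows. Draw a uniform tuple of cubes. If it is active, replace it by a random ordering of a fresh XOR subset, and let $\ell$ be the label of that subset. Otherwise let $\ell$ be a fair sign. Draw each $X_t$ uniformly in its cube, draw fair signs $A_t$, and draw a sign $\zeta$ with mean $c_0'\prod_t\psi(X_t)$. Set $2Y-1=\ell\zeta\prod_tA_t$. This produces $\mathcal E_\omega$ under the alternative and $\mathcal E_0$ under the null, without knowledge of $\sigma$.

Choose $n=\lceil(N')^{\nu_0}\rceil$, where $\nu_0=\vartheta/(\varrho_2+\eta/2)<\nu_*$. Then $e_n=o(\lambda)$. The test of Lemma~\ref{lem:test} uses at most $(N')^\nu$ XOR samples, for some $\nu<\nu_*$. Its running time is polynomial if $\kappa=0$. If $\kappa>0$, it is at most $(N')^{O(1)}\exp\{(N')^\chi\}$, because $\kappa\nu_0<\chi$. This contradicts Assumption~\ref{asp:xor}.
\end{proof}

\begin{proof}[Proof of part (c)]
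In this proof, constants may also depend on $\Delta_0$, $\eta_0$ and the constant in the running time. Take a graph as in Assumption~\ref{asp:eth}. After isolated vertices are removed, it has $m'\le2m$ vertices. Let $\mathsf D$ be its signed $m\times m'$ incidence matrix, and let $\mathrm{mc}$ be its maximum cut.

\emph{Step 1: a dense bilinear form.}
Fix a small $\eta>0$. Let $q=\lceil16m/\eta^2\rceil$, and let $\mathsf U$ be a $q\times m$ matrix of independent fair signs. For $z\in\{-1,1\}^{m'}$, the vector $\mathsf Dz$ has $\mathrm{cut}(z)$ nonzero entries, each equal to $\pm2$. A sum of $j$ fair signs has mean absolute value $\sqrt{2j/\pi}+O(1)$. Hence
\[
\E\|\mathsf{UD}z\|_1=2q\big\{\sqrt{2\,\mathrm{cut}(z)/\pi}+O(1)\big\}.
\]
Changing one entry of $\mathsf U$ changes this norm by at most $4$. A deviation larger than $\eta q\sqrt m$ thus has probability at most $2e^{-\eta^2q/8}\le2e^{-2m}$. A union bound over the at most $4^m$ vectors $z$ shows that, with probability tending to one,
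\begin{equation}\label{eq:cut}
\Omega:=\max_z\|\mathsf{UD}z\|_1\qquad\text{satisfies}\qquad
\big|\Omega/q-2\sqrt{2\,\mathrm{mc}/\pi}\big|\le\eta\sqrt m+O(1).
\end{equation}
Choose $\eta$ so small that an estimate of $\Omega$ within $\eta q\sqrt m$ determines $\mathrm{mc}$ within $\eta_0m$ for large $m$.

\emph{Step 2: a Markov environment.}
Take the least $J$ with $N=J^d\ge q+m'$, so that $N\asymp m$, and put $\lambda=c_0J^{-\beta}$. Let $s=2$, let $\omega_{l,q+v}=(\mathsf{UD})_{lv}/\Delta_0$ for $l\le q$ and $v\le m'$, and let $\omega=0$ elsewhere. The degree bound gives $|\omega|\le1$.

Let $X_1$ be uniform, and let $X_2$ have density $1+A_1h_\omega(X_1,\cdot)$ given $(X_1,A_1)$. Later features are independent and uniform, and all treatments are fair signs. Set $R_1=(1-A_1)/4$ and $R_2=(1+A_2)/4$, with no later rewards. This process is Markov, and $g=(1+a_1h_\omega)(2-a_1+a_2)/4$ satisfies Assumption~\ref{asp:smooth}. For an MSTP the terms linear in $f$ cancel, leaving
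\[
V(f)=\frac12+\frac14\iint f(x)h_\omega(x,x')f(x')\,dx\,dx' .
\]
The numbers $N\varsigma^{-1}\int_{\text{cube }c}f\psi$ range freely over $[-1,1]^N$. The two arguments of $h_\omega$ are supported on disjoint sets of cubes. Therefore
\begin{equation}\label{eq:value}
V^*=\frac12+\frac{\lambda\varsigma^2}{4\Delta_0N^2}\,\Omega,\qquad V^*_{-j}=\frac12 .
\end{equation}
Since $\lambda N^{-2}q\sqrt m\asymp m^{-\gamma}$, there is $c_2>0$ such that an estimate of $V^*$ within $c_2m^{-\gamma}$ determines $\mathrm{mc}$ within $\eta_0m$, whenever \eqref{eq:cut} holds.

\emph{Step 3: the reduction.}
Let $\delta_0>0$ be a small constant. For large $m$, choose $n$ so that $\delta_0m\le k\le2\delta_0m$. Simulate $n\le e^k$ trajectories and run the procedure. If it returns an MSTP, estimate the value of that MSTP within $c_2m^{-\gamma}/2$ by polynomially many further simulations. For small $\delta_0$, the total time $e^{O(k)}m^{O(1)}$ is below $2^{\eta_0m}$.

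If $e_n/r_3\to0$, then $e_n=o(m^{-\gamma})$. We would then estimate $V^*$ within $c_2m^{-\gamma}$, and so $\mathrm{mc}$ within $\eta_0m$, with probability above $2/3$. This contradicts Assumption~\ref{asp:eth}.

Finally, suppose the procedure may return any memoryless policy $(f_1,\dots,f_T)$. Use the parity environment $\mathcal E_\omega$ with the same $\omega$. The value is $1/2+\frac12\iint f_1(x)h_\omega(x,x')f_2(x')\,dx\,dx'$. Because the supports are disjoint, its supremum over memoryless policies equals $V^*$, and \eqref{eq:value} holds with $2$ in place of $4$. Step 3 applies unchanged.
\end{proof}

\end{document}
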